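# A Variable Metric Proximal Point Algorithm Beyond Nesterov Acceleration for Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an inexact variable metric proximal point method whose worst-case complexity improves on those of QNing and of accelerated incremental algorithms. Consider a composite average of $n$ convex functions whose curvature is bounded by an unknown matrix $A$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. On $\mu$-strongly convex problems, the method uses $\tilde O(n+\min_r\{nr+\sqrt{n\lambda_{r+1}/\mu}\})$ component evaluations. On convex problems with a solution within distance $R$, it uses $O\big(n(\|A\|_pR^2/(n\varepsilon))^{p/(2p+1)}+n\log^2(LR^2/\varepsilon)\big)$ evaluations, simultaneously for all Schatten norms $\|A\|_p$. Here $L$ is the smoothness constant. The bounds are independent of the dimension and need no regularity of the Hessian. A lower bound for arbitrary randomized algorithms matches the leading term of the second bound up to a constant factor, under a mild condition when $p=1$.

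## 1 Introduction

Many estimation problems take the composite form
$$\min_{x\in\mathbb R^d}\Big\{f(x)\triangleq f_0(x)+\psi(x)\Big\},\qquad f_0=\frac1n\sum_{i=1}^nf_i, \tag{1}$$
where each $f_i$ is convex with an $L$-Lipschitz gradient and $\psi$ is closed, proper and convex. We fix a minimizer $x^*$ and write $f^*=f(x^*)$. An *oracle call* returns $f_i(x)$ and $\nabla f_i(x)$ for one index and one point.

Lin, Mairal and Harchaoui [1] introduced QNing, which takes quasi-Newton steps on the Moreau envelope of $f$ with parameter $\kappa$. The sub-problems are solved by a method $\mathcal M$ with linear rate $\tau_{\mathcal M}$. Their main result [1, Proposition 5] bounds the number of iterations of $\mathcal M$ by
$$\tilde O\Big(\frac{\mu+\kappa}{\tau_{\mathcal M}\,\mu}\log\frac1\varepsilon\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{\kappa R^2}{\tau_{\mathcal M}\,\varepsilon}\Big) \tag{2}$$
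for $\mu$-strongly convex problems and for problems with level sets of radius $R$, respectively. As they point out, (2) shows no gain from the variable metric.

Nesterov acceleration does better and solves (1) with $\tilde O(n+\sqrt{nL/\mu})$ calls [2, 3]. In high dimension, this cannot be improved in terms of $n$, $L$ and $\mu$ alone [5]. A provable gain from a metric must therefore involve a finer description of curvature.

Call a positive semidefinite matrix $A$ *admissible* if
$$f_i(u)\le f_i(x)+\langle\nabla f_i(x),u-x\rangle+\tfrac12\|u-x\|_A^2\qquad\text{for all } i,u,x, \tag{3}$$
where $\|x\|_A^2=x^\top Ax$. The matrix $LI$ is always admissible, so (3) does not restrict the problem. Our algorithm is given no such matrix, and its guarantee holds for all of them at once.

We prove three results.

1. **A generic bound.** In the first bound of (2), the ratio $\kappa/\mu$ can be replaced by its square root. Moreover, the proximal term may be strengthened in $r$ directions at an *additive* price of $\tilde O(r)$ outer iterations (Proposition 4).
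2. **An incremental method that learns these directions.** It finds them from single-component secant information (Proposition 3). The logarithm that multiplies the leading term of (2) disappears.
3. **Matching lower bounds** (Proposition 5 and Corollary 2).

For illustration, let $q=L/(n\mu)\ge1$ and suppose that some admissible matrix has trace $O(L)$. The number of calls per halving of the error is as follows.

| Method | Oracle calls |
|---|---|
| QNing-SVRG [1] | $\tilde O(nq)$ |
| Catalyst [2] | $\tilde O(nq^{1/2})$ |
| Katyusha, RECAPP [3, 4] | $O(nq^{1/2})$ |
| This paper | $O(nq^{1/3}+n\log(e+L/\mu))$ |

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 contains its analysis and Section 5 the lower bounds. Section 6 discusses limitations.

## 2 Related work and preliminaries

### 2.1 Rates that depend on the spectrum

For quadratic objectives, conjugate gradients pay only additively for outlying eigenvalues [6]. Gonen, Orabona and Shalev-Shwartz [7] obtain a related effect for ridge regression by preconditioning SVRG. Liu et al. [8] prove the full-gradient bound $\tilde O(\min_r\{r+\sqrt{\lambda_r/\mu}\})$ for quadratics, with extensions to regression and to functions with a Lipschitz Hessian.

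These are the closest results known to us. We treat arbitrary convex components and a nonsmooth term. In the setting of the table, even a full-gradient method with the rate of [8] would only give $\tilde O(n^{4/3}q^{1/3})$ calls.

Dong et al. [9] minimize nonsmooth sums with a number of calls nearly linear in the total number of coordinates on which the components depend. Their setting requires known, exact low-dimensional structure.

### 2.2 Quasi-Newton methods with global guarantees

Under a Lipschitz Hessian, Jiang and Mokhtari [10] reach error $O(\min\{k^{-2},\sqrt{d\log k}\,k^{-5/2}\})$ after $k$ full gradients. Mokhtari and Patitucci [11] improve this to $O(\min\{k^{-2},dk^{-3}\})$. Taking $n=1$ and $A=LI$ in Corollary 1 gives the latter rate, up to an additive squared logarithm in $k$, without any assumption on the Hessian.

### 2.3 Combining proximal steps and cutting planes

Several of our ingredients are borrowed.

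- The descent test comes from bundle methods [12].
- Acceleration through an alternative between a descent step and a cut is related to accelerated level methods [13]. It has recently been used with stable centers in $\ell_p/\ell_q$ geometries [14].
- The inner solver is MISO [15], in the proximal form of [2], and it is analyzed as dual ascent, as in [16].
- The metric update is a space dilation along a gradient difference, as in Shor's $r$-algorithm [17].
- Determinant arguments such as Lemma 3 are classical; see [18].
- Discarding constraints that have become slack goes back to Atkinson and Vaidya [19]. For a recent optimal cutting-plane method with quadratic work per iteration, see [20].

We use the following standard facts. For a closed proper convex $\hat f$ and $B\succ0$, the Moreau envelope
$$\hat F(x)=\min_u\big\{\hat f(u)+\tfrac12\|u-x\|_B^2\big\}$$
is convex, differentiable and nondecreasing in $B$. If $w$ is the minimizer and $g=B(x-w)$, then
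$$g=\nabla\hat F(x)\in\partial\hat f(w),\qquad \hat F(x)=\hat f(w)+\tfrac12\|g\|_{B^{-1}}^2. \tag{4}$$

Eigenvalues are listed in nonincreasing order. The matrix $\max(B,\kappa)$ is obtained from $B$ by raising to $\kappa$ every eigenvalue below $\kappa$. We write $t_+=\max(t,0)$ and $\log_+t=\log\max(t,1)$. Constants in $O(\cdot)$ are absolute.

## 3 A proximal point algorithm with a learned metric

The method runs in stages. A stage receives points $y$ and $z$ with
$$f(y)-f^*\le\Delta,\qquad\|z-x^*\|\le R, \tag{5}$$
and halves the bound on the error.

It maintains a convex model $\hat f\le f$ and a metric $B$. At a center $x$, the quantities $\hat F$, $w$ and $g$ are those of (4). We call
$$E\triangleq f(y)-\hat F(x)$$
the *deficit*.

**Algorithm 1: Stage**$(y,z,\Delta,R,N)$, with $N\ge1$.

1. Set $\kappa=N^2\Delta/R^2$, $\ \delta=\Delta/(4N)$ and $\sigma=\frac N{80}\sqrt{\delta/2}$.
2. Set $B=\kappa I$, $\ m=0$, $\ W=0$ and $\mathcal L=\emptyset$. Let $\ell_i$ be the tangent of $f_i$ at $y+(z-y)/N$, for $i=1,\dots,n$.
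3. Repeat:
   - Set $x=y+(z-y)/N$ and call ApproxGradient.
   - On a *descent*, set $y=w$.
   - On a *cut* with $g=0$, return $y$.
   - On a *cut* with $g\ne0$, call MoveCenter$(g/\sqrt{2\delta})$. If then $W>2\kappa R^2/\sigma^2+2\Omega$, return $y$.

The stage *aborts* as soon as $m+\Omega>N$, where $\Omega$ is defined in Algorithm 3.

**Algorithm 2: ApproxGradient.** The model is $\hat f=\frac1n\sum_i\ell_i+\psi$. Repeat:

1. Compute $w$, $g$ and $E$. If $E\le\delta$, return *cut*.
2. With probability $1/n$, evaluate $f(w)$, and return *descent* if
$$f(w)\le\tfrac12\big(f(y)+\hat f(w)\big). \tag{6}$$
3. Draw $i$ uniformly. Set $e_i=f_i(w)-\ell_i(w)$ and $\xi=\nabla f_i(w)-\nabla\ell_i$.
4. If $\|\xi\|_{B^{-1}}^2\le ne_i$, replace $\ell_i$ by the tangent of $f_i$ at $w$. Otherwise, set $B\leftarrow B+\xi\xi^\top/\|\xi\|_{B^{-1}}^2$ and $m\leftarrow m+1$.

**Algorithm 3: MoveCenter**$(\bar g)$. The list $\mathcal L$ holds triples $(v_j,\pi_j,\omega_j)$, where $\pi_j$ is an affine function with gradient $v_j$. At all times,
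$$M\triangleq\kappa I+\sum_{j\in\mathcal L}v_jv_j^\top,\qquad\Omega\triangleq\sum_{j\in\mathcal L}\omega_j.$$

1. Set $\rho=\|\bar g\|_{M^{-1}}$, $\ \omega=\log(e+\rho)$, $\ v=\bar g/(5\rho\sqrt\omega)$ and $s=\sigma\sqrt\omega$. Set $W\leftarrow W+\omega$.
2. If $1+\|\bar g\|_{B^{-1}}^2<\rho\omega/16$, store $(v,\pi,\omega)$ in $\mathcal L$, where $\pi(u)=s+\langle v,u-z\rangle$.
3. Set $z\leftarrow z-sM^{-1}v$, using the current $M$.
4. Delete from $\mathcal L$ every triple with $\pi_j(z)<\sigma/5$.

### 3.1 The main components

**Outer loop.** A descent improves $y$, and a cut moves $z$ towards $x^*$. Nesterov's analysis in the metric $B$ would involve $\|z-x^*\|_B^2$, which cancels the benefit of enlarging $B$. Algorithm 3 pays only logarithmically for large eigenvalues of $B$. The weight $\omega$ accounts for the cost of the next sub-problem.

**Inner loop.** Algorithm 2 performs MISO steps. When a secant pair shows that a step would be too long, it enlarges the metric instead.

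**Requirements on the inner solver.** Sections 4.1 to 4.3 apply to any solver with the following properties:

- its model satisfies $\hat f\le f$;
- its metrics satisfy $B\succeq\kappa I$ and never decrease;
- it returns a cut only if $E\le\delta$;
- it returns a descent only if $E>\delta$ and (6) holds.

**Warm starts.** The model and the metric are kept from one call to the next.

**Composite objectives.** Computing $w$ is a proximal step for $\psi$ in a metric of the form $\kappa I$ plus low rank, as in proximal quasi-Newton methods [21]. It requires no oracle call. Every new $y$ is such a proximal point, so it can be exactly sparse.

## 4 Convergence and complexity analysis

We first show that each cut separates $z$ from $x^*$ with a margin. We then bound the number of outer iterations and the cost of the inner loop. Condition (5) is assumed at the start of the stage.

### 4.1 Properties of the gradient approximation

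**Lemma 1 (Margin of a cut).** *Suppose that a cut is returned while $f(y)-f^*\ge\Delta/2$. Then $\bar g=g/\sqrt{2\delta}$ satisfies*
$$\langle\bar g,z-x^*\rangle\ge80\sigma\big(1+\|\bar g\|_{B^{-1}}^2\big). \tag{7}$$

*Proof.* By (4), the affine function $\ell(u)=\hat f(w)+\langle g,u-w\rangle$ lies below $f$, and
$$\ell(x)=\hat F(x)+\tfrac12\|g\|_{B^{-1}}^2\ge f(y)-\delta+\tfrac12\|g\|_{B^{-1}}^2.$$
At $u=y+(x^*-y)/N$, convexity gives $\ell(u)\le f(u)\le f(y)-2\delta$. Subtracting,
$$\tfrac1N\langle g,z-x^*\rangle\ge\delta\big(1+\|\bar g\|_{B^{-1}}^2\big).$$
This is (7), because $N\sqrt{\delta/2}=80\sigma$. ∎

### 4.2 Analysis of the center update

**Lemma 2 (Total weight of the cuts).** *If all cuts so far satisfy (7), then $W\le2\kappa R^2/\sigma^2+2\Omega$.*

*Proof.* Let $z_0$ be the initial center. We maintain a convex function
$$\Psi(u)=Q(u)+\tfrac12\sum_{j\in\mathcal L}\pi_j(u)_+^2,$$
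where $Q$ is $\frac\kappa2\|u-z_0\|^2$ plus an affine function, initially zero. It changes as follows.

- A cut that is not stored adds $s\langle v,u-z\rangle$ to $Q$.
- A stored cut adds its term $\frac12\pi(u)_+^2$.
- A deleted term is replaced by its tangent at the current center, which is added to $Q$.

We claim that between calls $z$ minimizes $\Psi$. Step 4 also ensures that $\pi_j(z)\ge\sigma/5$ for all $j\in\mathcal L$.

Consider a call. Let $M$ and $z$ denote the values at its start, and let $z^+$ be the new center. We have $\|v\|_{M^{-1}}^2=1/(25\omega)$. The displacement $z^+-z$ equals $-sM^{-1}v$, divided by $1+\|v\|_{M^{-1}}^2$ if the cut is stored. Hence
$$\|z^+-z\|_M\le\sigma/5. \tag{8}$$

Since $v_jv_j^\top\preceq M$, every old term satisfies $\pi_j(z^+)\ge0$. A new term satisfies $\pi(z^+)=s/(1+\|v\|_{M^{-1}}^2)\ge0$. The positive parts can therefore be ignored when computing values and gradients at $z$ and $z^+$. Step 3 is the exact Newton step for the resulting quadratic, so $z^+$ minimizes the new $\Psi$. Replacing terms by their tangents at $z^+$ preserves both the minimizer and the minimum. This proves the claim.

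Now follow $\Gamma=Q(x^*)-\min\Psi$, which is initially at most $\kappa R^2/2$.

*Cut not stored.* By (7) and the test in step 2,
$$s\langle v,z-x^*\rangle=\frac\sigma{5\rho}\langle\bar g,z-x^*\rangle\ge\sigma^2\omega=s^2.$$
The minimum of $\Psi$ decreases by $\frac12s^2\|v\|_{M^{-1}}^2\le s^2/50$. Thus $\Gamma$ decreases by at least $49s^2/50$.

*Stored cut.* The function $Q$ is unchanged, and the minimum of $\Psi$ increases by
$$\frac{s^2}{2(1+\|v\|_{M^{-1}}^2)}\ge\frac{25}{52}s^2.$$

*Deletion.* Let $s_j=\sigma\sqrt{\omega_j}\ge\sigma$. The tangent is $t\pi_j(u)-t^2/2$ with $0\le t<\sigma/5$. Inequality (7) gives $\pi_j(x^*)\le s_j$, so $\Gamma$ increases by at most $s_j^2/5$.

A term is deleted at most once, and $25/52-1/5>1/4$. Therefore
$$\Gamma\le\kappa R^2/2-\sigma^2W/4.$$
On the other hand, $\min\Psi\le\Psi(x^*)\le Q(x^*)+\sigma^2\Omega/2$, so $\Gamma\ge-\sigma^2\Omega/2$. The two inequalities give the result. ∎

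### 4.3 Size of the memory and convergence of the outer loop

**Lemma 3 (Counting rank-one updates).** *Let $C\succeq\kappa I$, $\ 0<\alpha\le1$, $\ M_0=\kappa I$ and $M_j=M_{j-1}+v_jv_j^\top$. Suppose that*
$$\|v_j\|_{M_{j-1}^{-1}}^2\ge\alpha\quad\text{and}\quad\|v_j\|_{C^{-1}}^2\le\alpha/4\qquad(j=1,\dots,k).$$
*Then $k\le\frac4\alpha\log\det(C/\kappa)$.*

*Proof.* Each update multiplies the determinant by at least $1+\alpha\ge e^{\alpha/2}$. Since $M_k\preceq C+\sum_jv_jv_j^\top$, concavity of $\log\det$ gives
$$\frac{k\alpha}2\le\log\det(M_k/\kappa)\le\log\det(C/\kappa)+\sum_j\|v_j\|_{C^{-1}}^2\le\log\det(C/\kappa)+\frac{k\alpha}4.\qquad∎$$

We measure the size of a metric $B\succeq\kappa I$ by
$$V(B)\triangleq\sum_{j=1}^db_j^3,\qquad b_j=\log\big(\lambda_j(B)/\kappa\big).$$

**Lemma 4 (Stored weight).** *At all times, $\Omega\le2200\,V(B)$.*

*Proof.* Fix an integer $l\ge0$. Consider the triples currently in $\mathcal L$ with $2^l\le\omega<2^{l+1}$, in order of insertion. We apply Lemma 3 to their vectors, with
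$$\alpha=\frac1{50\cdot2^l},\qquad C=\max\big(e^{-2^{l-1}}B,\kappa\big).$$

When one of these vectors was inserted, the earlier ones were present in $M$, and $\|v\|_{M^{-1}}^2=1/(25\omega)\ge\alpha$. This gives the first hypothesis.

The storage test implies $\rho\omega>16$. Hence $\rho\ge e$ and $\rho\ge e^\omega/2$. It also implies $\|v\|_{B^{-1}}^2\le1/(400\rho)$, which remains true as $B$ grows. Consequently,
$$\|v\|_{C^{-1}}^2\le\frac{e^{\omega/2}}{400\rho}\le\frac{e^{-\omega/2}}{200}\le\frac1{200\,\omega}\le\frac\alpha4.$$

There are thus at most $200\cdot2^l\sum_j(b_j-2^{l-1})_+$ such triples. Summing their weights over $l$,
$$\Omega\le400\sum_jb_j\sum_{l\ge0:\,2^l<2b_j}4^l\le400\cdot\frac{16}3\sum_jb_j^3.\qquad∎$$

**Proposition 1 (Convergence of the outer loop).** *If Algorithm 1 returns $y$, then $f(y)-f^*<\Delta/2$. With or without the abort rule, it performs $O(N+V(B))$ outer iterations, where $B$ is the last metric.*

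*Proof.* At a descent, (4) gives $f(y)-\hat f(w)\ge E>\delta$. By (6), the value $f(y)$ then decreases by more than $\delta/2$. There are therefore at most $8N$ descents.

Suppose that the returned point has error at least $\Delta/2$. Then the same was true at every cut, so all cuts satisfy (7). This excludes $g=0$, and Lemma 2 excludes the other return condition, a contradiction.

Finally, $\kappa R^2/\sigma^2=51200N$ and every weight is at least 1. After any cut at which the stage continues, Lemma 4 gives $W\le102400N+4400\,V(B)$. This bounds the number of cuts. ∎

### 4.4 Complexity analysis of the inner loop

We now turn to Algorithm 2. It only has to reduce the deficit to $\delta$, so its cost depends on the initial deficit rather than on the initial optimality gap of the sub-problem.

**Lemma 5 (Warm starts).** *At the start of a call to Algorithm 2, the deficit is at most*

- *$\Delta(1+LR^2/\Delta)^2$ for the first call;*
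- *$3(f(y)-f(w))$ after a descent from $y$ to $w$;*
- *$\delta e^\omega$ after a cut of weight $\omega$.*

*Proof.* *First call.* Let $\varphi(u)=f_0(u)-f_0(x^*)-\langle\nabla f_0(x^*),u-x^*\rangle$. This function is convex, nonnegative and $L$-smooth. Since $-\nabla f_0(x^*)\in\partial\psi(x^*)$, we have $\varphi\le f-f^*$ and
$$\hat f(u)\ge f^*+\langle\nabla\varphi(x),u-x\rangle.$$
Moreover, $\|\nabla\varphi(x)\|^2\le2L\varphi(x)\le2L(\Delta+LR^2/2)$ by convexity and (5). Thus
$$E\le\Delta+\frac L\kappa\Big(\Delta+\frac{LR^2}2\Big),$$
and the claim follows from $\kappa\ge\Delta/R^2$.

*After a descent.* Let $P=f(y)-\hat f(w)>0$. By (4), $\langle g,y-w\rangle\le P$. The new center is $x^+=x+(1-1/N)(w-y)$, so convexity of $\hat F$ gives $\hat F(x^+)\ge\hat f(w)-P$. By (6), the new deficit is at most
$$f(w)-\hat f(w)+P\le\tfrac32P\le3\big(f(y)-f(w)\big).$$

*After a cut.* The center $x$ moves by $(z^+-z)/N$. By convexity of $\hat F$ and (8), the new deficit is at most
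$$\delta+\frac{\sqrt{2\delta}\,\rho\,\sigma}{5N}=\delta\Big(1+\frac\rho{400}\Big)\le\delta e^\omega.\qquad∎$$

**Proposition 2 (Cost of a stage).** *If $N\ge\log(e+LR^2/\Delta)$, then Algorithm 1 returns or aborts after $O(nN)$ oracle calls in expectation.*

*Proof.* During a call to Algorithm 2, let $U=1+\log(E/\delta)$ as long as $E>\delta$. Set $U=0$ once $E\le\delta$ or the call has ended. We show that every iteration that reaches step 2 satisfies, conditionally on the past,
$$\mathbb E\big[(U-U^+)+(m^+-m)\big]\ge\frac1{4n}. \tag{9}$$

The function minimized in the definition of $\hat F(x)$ is at least $\hat F(x)+\frac12\|u-w\|_B^2$. A model update adds $\frac1n(e_i+\langle\xi,u-w\rangle)$ to it. This raises $\hat F(x)$ by at least
$$\frac{e_i}n-\frac{\|\xi\|_{B^{-1}}^2}{2n^2}\ge\frac{e_i}{2n}.$$
A metric update cannot decrease $\hat F(x)$ either. Hence $U$ never increases within a call.

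If (6) holds at $w$, the call ends with probability at least $1/n$, and (9) follows from $U\ge1$.

Otherwise,
$$\frac1n\sum_ie_i=f(w)-\hat f(w)>\tfrac12\big(f(y)-\hat f(w)\big)\ge\frac E2.$$
When index $i$ is drawn, the bracket in (9) is at least $\min\{1,e_i/(2nE)\}$. Indeed, it is at least 1 if the metric is updated or if $E^+\le\delta$. In the remaining case, it equals $\log(E/E^+)\ge(E-E^+)/E$. Since
$$\sum_i\min\Big\{1,\frac{e_i}{2nE}\Big\}\ge\min\Big\{1,\sum_i\frac{e_i}{2nE}\Big\}\ge\frac14,$$
inequality (9) holds again.

Next we bound the sum of the initial values of $U$ over all calls, using Lemma 5.

- The first call contributes at most $1+\log(4N)+2\log(1+LR^2/\Delta)=O(N)$.
- A call after a descent contributes at most $3(f(y)-f(w))/\delta$, because $1+\log t\le t$. These terms sum to at most $12N$.
- A call after a cut contributes at most $2\omega$. As long as the stage continues, $\Omega\le N$ and hence $W\le102402N$. These terms sum to $O(N)$.

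Also $m\le N+1$. Summing (9) shows that the expected number of iterations reaching step 2 is $O(nN)$. Each costs at most two calls in conditional expectation, and the initialization costs $O(n)$. ∎

It remains to show that the stage does not abort when $N$ is large. For an admissible matrix $A$ with eigenvalues $\lambda_j$, define the nonincreasing function
$$d_A(t)\triangleq\sum_{j:\,\lambda_j>t}\big(1+\log(\lambda_j/t)\big)^3.$$

**Lemma 6 (Size of the learned metric).** *For every admissible $A$, at all times, $m+\Omega\le36000\,d_A(n\kappa/8)$.*

*Proof.* Let $t=n\kappa/8$, $\ C=\max(8A/n,\kappa)$ and $c_j=\log_+(\lambda_j/t)$. The function $f_i-\ell_i$ is nonnegative. Applying (3) between $w$ and $w-\frac8nC^{-1}\xi$ gives
$$0\le e_i-\frac4n\|\xi\|_{C^{-1}}^2.$$

A metric update adds $uu^\top$ to $B$, where $u=\xi/\|\xi\|_{B^{-1}}$ and $\|\xi\|_{B^{-1}}^2>ne_i$. Thus $\|u\|_{B^{-1}}^2=1$ and $\|u\|_{C^{-1}}^2\le1/4$. Lemma 3 yields $m\le4\sum_jc_j$.

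Furthermore, $B\preceq C^{1/2}(I+S)C^{1/2}$ for some $S\succeq0$ with $\operatorname{tr}S\le m/4$. The singular value inequality $s_{2j-1}(XY)\le s_j(X)s_j(Y)$ [22, Theorem 3.3.16] gives
$$b_{2j}\le b_{2j-1}\le c_j+\log\big(1+\lambda_j(S)\big).$$
Using $(a+b)^3\le4(a^3+b^3)$ and $\log^3(1+a)\le6a$ for $a,b\ge0$, we obtain
$$V(B)\le8\sum_jc_j^3+12m\le8\sum_jc_j^3+48\sum_jc_j\le16\,d_A(t).$$
We conclude with Lemma 4 and $m\le2d_A(t)$. ∎

### 4.5 Global complexity

To halve the error, the complete algorithm runs Algorithm 1 with $N=\log(e+LR^2/\Delta)$. After each abort, it doubles $N$ and restarts from the same inputs. The stages are chained as follows.

- **Strongly convex case.** Start from $y=x_0$ and a known $\Delta_0\ge f(x_0)-f^*$. Each stage uses $z=y$ and $R^2=2\Delta/\mu$.
- **Convex case.** Given $R\ge\|x_0-x^*\|$, obtain $y$ by one proximal gradient step from $x_0$ with step size $1/L$. Then $f(y)-f^*\le LR^2/2$ [23, Theorem 3.1]. Each stage uses $z=x_0$.

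Define
$$N_A(\nu)\triangleq\inf_{t>0}\Big\{\sqrt{\frac t{n\nu}}+d_A(t)\Big\}.$$

**Proposition 3 (Worst-case global complexity).** *The complete algorithm terminates almost surely, and its output satisfies $f(y)-f^*\le\varepsilon$. For every admissible $A$, the expected number of oracle calls is*

- *for $\mu$-strongly convex problems and $\varepsilon<\Delta_0$,*
$$O\Big(n\big(N_A(\mu)+\log(e+L/\mu)\big)\big\lceil\log_2(\Delta_0/\varepsilon)\big\rceil\Big);$$
- *for convex problems,*
$$O\Big(n+n\sum_{k\ge1:\ 2^k<LR^2/\varepsilon}\big(N_A(2^{-k}L)+k\big)\Big).$$

*Proof.* By Proposition 1 and induction, (5) holds at every stage. Fix a stage and let $\nu=\Delta/R^2$, so that $\kappa=N^2\nu$.

By Lemma 6, no abort occurs once $N\ge\sqrt{8t/(n\nu)}$ and $N\ge36000\,d_A(t)$ for some $t$. The values of $N$ that are tried therefore sum to $O(N_A(\nu)+\log(e+L/\nu))$. By Proposition 2, the expected cost is $O(n)$ times this sum.

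In the strongly convex case, $\nu=\mu/2$ and $N_A(\mu/2)\le\sqrt2N_A(\mu)$. In the convex case, $\nu=2^{-k}L$ at stage $k$. ∎

**Corollary 1 (Explicit bounds).** *Set $\lambda_{d+1}=0$. For all $0\le r\le d$ and $1\le p\le\infty$,*
$$N_A(\mu)\le1+\sqrt{\frac{\lambda_{r+1}}{n\mu}}+r\Big(1+\log_+\frac{\lambda_1}{n\mu}\Big)^3,\qquad N_A(\mu)\le5\Big(\frac{\|A\|_p}{n\mu}\Big)^{\frac p{2p+1}}, \tag{10}$$
*where $\|A\|_p$ is the $\ell_p$-norm of the eigenvalues and the exponent is $1/2$ for $p=\infty$. In the convex case, the expected number of calls is*
$$O\bigg(n\Big(\frac{\|A\|_pR^2}{n\varepsilon}\Big)^{\frac p{2p+1}}+n\log^2\Big(e+\frac{LR^2}\varepsilon\Big)\bigg). \tag{11}$$

*Proof.* For the first bound, take $t=\max(\lambda_{r+1},n\mu)$.

For the second, $(1+\log a)^3\le4a^p$ when $a\ge1$, so $d_A(t)\le4(\|A\|_p/t)^p$. Take $t=n\mu K^2$ with $K=(\|A\|_p/(n\mu))^{p/(2p+1)}$. For $p=\infty$, take $t=\lambda_1$.

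Finally, (11) follows by summing a geometric series, since the exponent is at least $1/3$. ∎

**Example 1.** Let $f_i(x)=\phi_i(a_i^\top x)$ with $\phi_i$ convex and 1-smooth, as in logistic regression, the Lasso and the elastic net. Suppose that $\|a_i\|\le1$ and that all $a_i$ lie within distance $\eta\le1$ of an $r$-dimensional subspace with projector $\Pi$. Then $2\Pi+2\eta^2(I-\Pi)$ is admissible. The complexity is $\tilde O(n+nr+\eta\sqrt{n/\mu})$, against $\tilde O(n+\sqrt{n/\mu})$ for Catalyst and $\tilde O(n+1/\mu)$ for QNing.

The outer loop also accepts an arbitrary linearly convergent method, as in [1].

**Proposition 4 (Generic version).** *Let $f$ be $\mu$-strongly convex, let $\kappa\ge\mu$, and fix $B\succeq\kappa I$. Suppose that on each sub-problem $h=f+\frac12\|\cdot-x\|_B^2$, a method $\mathcal M$ satisfies*
$$h(u_t)-h^*\le C_{\mathcal M}(1-\tau_{\mathcal M})^t\big(h(u_0)-h^*\big).$$
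*Then accuracy $\varepsilon<\Delta_0$ is reached after*
$$\tilde O\bigg(\frac1{\tau_{\mathcal M}}\Big(\sqrt{\frac\kappa\mu}+V(B)\Big)\big\lceil\log_2(\Delta_0/\varepsilon)\big\rceil\bigg)$$
*iterations of $\mathcal M$, with $O(1)$ additional evaluations of $(f_0,\nabla f_0)$ per sub-problem.*

*Proof.* Run the stages with $N=\sqrt{2\kappa/\mu}$, the fixed metric $B$ and no abort rule. We describe an inner solver meeting the requirements of Section 3.1. Proposition 1 then gives at most $K=O(N+V(B))$ sub-problems per stage.

Start $\mathcal M$ at $y$ and compute $u$ with $h(u)-h^*\le\frac\delta2(1+L/\kappa)^{-3}$. Let $\hat f$ be $\psi$ plus the tangent of $f_0$ at $u$.

If $u^*$ minimizes $h$, the optimality conditions for $w$ and $u^*$ give $\|w-u^*\|\le(L/\kappa)\|u-u^*\|$. Since $h$ is $\kappa$-strongly convex,
$$f(w)-\hat f(w)\le\frac L2\|w-u\|^2\le(1+L/\kappa)^3\big(h(u)-h^*\big)\le\frac\delta2.$$
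Hence (6) holds whenever $E>\delta$, as required.

By strong convexity, $\|y-x^*\|\le R$ throughout the stage. By (8), each cut moves $z$ by at most $R$. Thus $\|x-y\|\le(K+2)R/N$, and
$$h(y)-h^*\le\Delta\big(1+(K+2)^2\lambda_1(B)/\kappa\big).$$
Each sub-problem therefore takes $O(1/\tau_{\mathcal M})$ iterations, times a factor logarithmic in $C_{\mathcal M}$, $K$, $L/\kappa$ and $\lambda_1(B)/\kappa$. ∎

## 5 Lower bounds

All algorithms in this section start at $x_0=0$. An algorithm is *linear-span* if its queries and output lie in the span of the gradients it has observed. Our method has this property when $\psi=\frac\mu2\|\cdot\|^2$.

**Proposition 5 (Hard instances).** *Let $n,k\ge1$, $\ \lambda>0$, $\ \mu=\lambda/(256nk^2)$ and $\psi=\frac\mu2\|\cdot\|^2$. There is a number $c=O(k+k\log(2k)/n)$, depending only on $n$ and $k$, such that the following holds for all large $d$.*

*For every randomized algorithm that makes at most $nk/16$ calls, there is an instance of (1) such that*

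1. *$A=\lambda(\Pi+\frac cdI)$ is admissible, where $\Pi$ is an orthogonal projector of rank $k$;*
2. *$\|x^*\|^2\le2k$ and $f(0)-f^*\le8\mu k^2$;*
3. *the output $\hat x$ satisfies $f(\hat x)-f^*\ge\mu k$ with probability greater than $1/2$.*

*For linear-span algorithms, one may take $c=0$ and any $d\ge k$.*

The proof is in Appendix A. It uses a chain hidden among the components, in the spirit of [5]. A radial term shields the chain from distant queries, an idea related to the wall function of [24]. Our shield has small trace, which makes the bound tight.

**Corollary 2 (Optimality).** *Let $1\le p\le\infty$ and $K=(SR^2/(n\varepsilon))^{p/(2p+1)}$. Assume that $K\ge C\log^2(e+SR^2/\varepsilon)$ for a large absolute constant $C$. If $p=1$, assume also that $n\ge\log K$.*

*Consider the problems (1), in any dimension, with $\|x^*\|\le R$ and an unknown admissible matrix satisfying $\|A\|_p\le S$. The minimax expected number of calls needed to return an $\varepsilon$-solution is $\Theta(nK)$.*

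*Proof.* The upper bound is (11) with $L=S$.

In Proposition 5, $\|A\|_p\le\lambda(k^{1/p}+cd^{1/p-1})$. For $k\le K$, this is $O(\lambda k^{1/p})$: let $d\to\infty$ if $p>1$, and use $c=O(k)$ if $p=1$.

The error is $\mu k=\lambda R_0^2/(512nk^2)$, where $R_0^2=2k$. After rescaling the variable and the objective to match $R$ and $S$, it becomes at least a constant times $SR^2/(nk^{2+1/p})$. This exceeds $\varepsilon$ for $k=\lfloor c_0K\rfloor$, with $c_0$ a small absolute constant. Markov's inequality converts Proposition 5 into a bound on the expected cost. ∎

For linear-span methods, the first bound in (10) is optimal up to logarithms for *every* spectrum. Let $k$ be the largest integer with $\lambda_k\ge256n\mu k^2$. Proposition 5 forces $\Omega(nk)$ calls to reduce the error by a factor greater than $8k$, while
$$k+\sqrt{\lambda_{k+1}/(n\mu)}\le17k+16.$$
If no such $k\ge1$ exists, then $N_A(\mu)=O(1)$.

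## 6 Discussion and concluding remarks

### 6.1 Discussion of the rates

With $A=LI$, Proposition 3 gives the optimal $O(\sqrt{nL/\mu}\log(1/\varepsilon))$ bound whenever $L/\mu\ge n\log^2(e+L/\mu)$. For better conditioned problems, it loses a logarithm against [3]. Our lower bound does not address the factor $\log(1/\varepsilon)$ of the strongly convex case.

The components must share the matrix $A$. For $k\le n$, each component in Appendix A satisfies (3) with a matrix of its own whose trace is $O(\lambda\log^2(2k))$. Yet $\Omega(\sqrt{n\lambda/\mu})$ calls are needed there.

### 6.2 Concluding remarks

A metric learned from incremental steps improves the worst-case complexity of the proximal point approach beyond Nesterov acceleration. Our bounds count oracle calls only, and each inner step also requires a proximal step in the metric $B$. Besides the $n$ affine functions of MISO, a stage stores $O(\min\{N,d_A(n\kappa/8)\})$ vectors for its two metrics.

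The results concern a new update rule and do not cover the L-BFGS rule of [1]. The constants are large, and we report no experiments.

## A Proof of Proposition 5

**Construction.** Set
$$J=\lceil6k/n+\log_2(20k)\rceil,\qquad\theta^2=\frac{8\log(40k^2)}d,\qquad c=J\theta^2d.$$
Then $c=O(k+k\log(2k)/n)$. Take $d\ge2k$ so large that $J\theta^2\le1/(32nk^2)$.

Let $v_1,\dots,v_k$ be a uniformly random orthonormal family, and let $\Pi$ be the projector onto its span. Let $i_1,\dots,i_k$ be independent uniform indices in $\{1,\dots,n\}$. Define
$$a_1(x)=1-\langle v_1,x\rangle,\qquad a_j(x)=\langle v_{j-1}-v_j,x\rangle\quad(2\le j\le k),$$
$$\phi_j(x)=\min_{t\ge\theta\|x\|}\big\{t^2+(a_j(x)-t)_+^2\big\},$$
$$f_i(x)=\frac\lambda{16}\Big(J\theta^2\|x\|^2+\sum_{j:\,i_j=i}\big(\phi_j(x)-\theta^2\|x\|^2\big)\Big). \tag{12}$$

Call the instance *valid* if no index occurs more than $J$ times among the $i_j$. It is invalid with probability at most
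$$k\binom{k-1}Jn^{-J}\le k\Big(\frac{ek}{nJ}\Big)^J\le k2^{-J}\le\frac1{20}.$$

**Convexity and smoothness.** Each $\phi_j$ is convex, being a partial minimum of a jointly convex function.

Fix $x$ and $u$. Write the optimal $t$ at $x$ as $\sqrt{\theta^2\|x\|^2+\zeta^2}$. The numbers $t_\pm=\sqrt{\theta^2\|x\pm u\|^2+\zeta^2}$ are feasible at $x\pm u$. They satisfy
$$t_+^2+t_-^2=2t^2+2\theta^2\|u\|^2,\qquad t_\pm\ge t\pm\langle b,u\rangle,$$
where $b$ is a subgradient with $\|b\|\le\theta$. Since the derivative of $s\mapsto s_+^2$ is 2-Lipschitz,
$$\phi_j(x+u)+\phi_j(x-u)-2\phi_j(x)\le2\theta^2\|u\|^2+2\langle\nabla a_j-b,u\rangle^2\le6\theta^2\|u\|^2+4\langle\nabla a_j,u\rangle^2.$$
In particular, $\phi_j$ is differentiable.

We have $\sum_j\langle\nabla a_j,u\rangle^2\le4\|\Pi u\|^2$. In a valid instance, each $f_i$ is therefore convex, and its second differences are at most $\|u\|_A^2$. Hence $\frac12\|\cdot\|_A^2-f_i$ is convex, which is (3).

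**Function values.** Consider a valid instance. All $a_j$ vanish at $\sum_jv_j$, so
$$f^*\le\frac\lambda{16}J\theta^2k+\frac{\mu k}2\le\mu k.$$
Since $f\ge\frac\mu2\|\cdot\|^2$, we get $\|x^*\|^2\le2k$. Also $f^*\ge0$ and $f(0)=\lambda/(32n)=8\mu k^2$.

We claim that
$$\langle v_k,x\rangle\le\theta\|x\|\quad\Longrightarrow\quad f(x)\ge2\mu k. \tag{13}$$
Indeed, $f\ge\frac\lambda{16n}\sum_j\phi_j$ and $\phi_j(x)\ge\max\{\theta^2\|x\|^2,\frac12a_j(x)_+^2\}$.

- If $\theta\|x\|\ge1/2$, then $\sum_j\phi_j(x)\ge1/4$.
- Otherwise, $\sum_ja_j(x)=1-\langle v_k,x\rangle\ge1/2$, and Cauchy–Schwarz gives $\sum_j\phi_j(x)\ge1/(8k)$.

In both cases, $f(x)\ge\lambda/(128nk)=2\mu k$.

**A truncated oracle.** Fix the random seed of the algorithm and run it against the following oracle. The oracle has a counter $T$, initially 0. On a query $(i,x)$, it first increments $T$ if $T<k$ and $i=i_{T+1}$. It then answers according to (12), with the sum restricted to $j\le T$.

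The function $\phi_j-\theta^2\|\cdot\|^2$ is nonnegative and differentiable. It vanishes where $a_j(x)\le\theta\|x\|$, and so does its gradient. An answer can therefore differ from the true one only if, for some $j\ge2$,

- the counter before the query is at most $j-2$,
- $i=i_j$, and
- $a_j(x)>\theta\|x\|$.

The first event, and the query made on that event, are determined by $v_1,\dots,v_{j-2}$ and $i_1,\dots,i_{j-1}$. Given these, $i_j$ is uniform. Independently, $(v_{j-1}-v_j)/\sqrt2$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

A uniform unit vector $\zeta$ in dimension $d'$ satisfies $\mathbb P(\langle\zeta,x\rangle>s\|x\|)\le e^{-d's^2/2}$ [25, Lemma 2.2]. For each query and each $j$, the three events thus occur together with probability at most
$$\frac1ne^{-d\theta^2/8}=\frac1{40nk^2}.$$
By a union bound, the truncated and true runs differ with probability at most $1/640$.

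**Progress of the counter.** From the moment the counter reaches $j-1$ until index $i_j$ is hit, the algorithm follows a sequence of indices that does not depend on $i_j$. The hit occurs within $n/4$ queries with probability at most $1/4$.

To reach $T=k$ within $nk/16$ queries, at least $3k/4$ of the hits must be that fast. By Markov's inequality, this has probability at most $1/3$.

The event that $T<k$ at the end, and the output $\hat x$ on that event, are determined by $v_1,\dots,v_{k-1}$ and the indices. Hence the probability that $T<k$ and $\langle v_k,\hat x\rangle>\theta\|\hat x\|$ is at most $e^{-d\theta^2/4}\le1/1600$.

**Conclusion.** The four exceptional probabilities sum to less than $2/5$. Outside these events, the instance is valid and (13) gives $f(\hat x)-f^*\ge\mu k$. Averaging over the seed yields a fixed valid instance on which the algorithm fails with probability greater than $1/2$.

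For a linear-span algorithm, take $\theta=0$. Then every instance is convex and admits $A=\lambda\Pi$, and the bounds on function values hold without the validity condition. By induction, each query lies in the span of $v_1,\dots,v_T$, where $T$ is the counter before that query. The two oracles therefore agree, and $\langle v_k,\hat x\rangle=0$ whenever $T<k$. Only the exceptional probability $1/3$ remains. ∎
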